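\documentclass[onefignum,onetabnum]{siamart171218}
\usepackage{amsfonts,amssymb,bm,stmaryrd}
\newsiamremark{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\title{Sharp Dependence on the Cordes Parameter for Poisson-Based
Preconditioners of Hamilton--Jacobi--Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The auxiliary space preconditioners of Gao and Wu for the $C^0$ finite
element approximation of Hamilton--Jacobi--Bellman equations are designed
to be uniform in the mesh size and in the Cordes parameter $\lambda$. We
show that the other Cordes parameter, $\eps\in(0,1/2]$, cannot be removed
in the same way. Consider any method that combines $m$
coefficient-independent global linear solves, coefficient-dependent linear
operations of small range, and a bounded number of adaptively chosen
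scalars. On every sufficiently fine shape regular mesh, it leaves a
relative error of at least $\frac1{24}(\frac{1-\eps}{1+\eps})^{m/2}$ for
some linearised problem with smooth data. Consequently, with a spectrally
equivalent coefficient-independent preconditioner, the worst-case number of
GMRES steps on fine meshes is of exact order $\eps^{-1}\log(1/\delta)$ for
small tolerances $\delta$. For a conforming scheme in the plane without
lower-order terms, the lower bound is attained up to a factor $16$ for
every $m$. For methods without adaptive scalars, an explicit example shows
that order $\eps^{-1}$ solves are needed already at mesh size of order
$\eps^2$.
\end{abstract}

\section{Introduction}
On a bounded convex polytope $\Omega\subset\R^d$, $d=2,3$, consider the
Hamilton--Jacobi--Bellman (HJB) equation
$\sup_\alpha(L^\alpha u-f^\alpha)=0$ with zero boundary values. A
semi-smooth Newton step freezes the control, and so produces a linear
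problem
\begin{equation}\label{eq:pde}
L_au:=A:D^2u+\bm b\cdot\nabla u-cu=f\quad\text{in }\Omega,\qquad
u=0\quad\text{on }\partial\Omega,
\end{equation}
whose coefficients $a=(A,\bm b,c)$ belong to the following class.

\begin{definition}[Cordes coefficients]
Given $\lambda>0$ and $\eps\in(0,1/2]$, let $\cC$ consist of the bounded
measurable $a=(A,\bm b,c)$ with $A$ symmetric and uniformly positive
definite, $c\ge0$, and
\begin{equation}\label{eq:cordes}
\frac{|A|^2+|\bm b|^2/2\lambda+(c/\lambda)^2}
{(\operatorname{tr}A+c/\lambda)^2}\le\frac1{d+\eps}
\qquad\text{a.e. in }\Omega.
\end{equation}
\end{definition}

Small values of $\eps$ admit strongly anisotropic diffusion. Two numbers
derived from $\eps$ appear throughout:
\begin{equation}\label{eq:rho}
K>1\ \text{ with }\ K+K^{-1}=\frac2\eps,\qquad
\rho=\rho(\eps):=\frac{K-1}{K+1}=\sqrt{\frac{1-\eps}{1+\eps}}.
\end{equation}
They satisfy $\eps^{-1}\le K\le2\eps^{-1}$ and
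$\eps\le\log(1/\rho)\le1.1\,\eps$.

Smears and S\"uli \cite{SS} developed the $H^2$ theory and a discontinuous
Galerkin method under \eqref{eq:cordes}, and Wu \cite{Wu} introduced a
$C^0$ method without penalty parameters. Smears \cite{Smears} constructed
domain decomposition preconditioners for the former. For the latter, Gao
and Wu \cite{GW} used the auxiliary space technique of \cite{Xu,ZX} to
build preconditioners from a smoother and two Poisson-like solves, with
bounds independent of $h$ and $\lambda$. In both works the preconditioner
does not depend on $a$, and GMRES is analysed by the field-of-values (FOV)
estimate of Elman \cite{Elman}. In \cite{GW} this gives
$\mathcal O(\eps^{-2}\log(1/\delta))$ steps for the tolerance $\delta$.
The refinement of Elman's estimate by Beckermann, Goreinov and Tyrtyshnikov
\cite{BGT} lowers this to $\mathcal O(\eps^{-1}\log(1/\delta))$.

There are reasons to hope for more. FOV bounds can be pessimistic
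\cite[Remark~1]{Smears}. For equations in divergence form with contrast
$K$, Krylov acceleration reduces the number of Poisson solves from order
$K$ to order $\sqrt K$. One could also adapt the smoother, the scaling and
the transfer operators to the coefficients.

General lower bounds for linear systems go back to Nemirovsky and Yudin
\cite{NY}. Recently Derezi\'nski, Epperly and Meyer \cite{DEM} proved that
order $\kappa\log(1/\delta)$ matrix--vector products are needed for general
matrices of condition number $\kappa$, even with randomization and
transposes. Such results do not settle our question. They treat the matrix
as a black box, whereas ours is a sparse finite element matrix whose
entries are available to the smoother.

Our main result, Theorem~\ref{thm:main}, is that none of the above devices
improves the order $\eps^{-1}\log(1/\delta)$. We count only the global
solves, which may be arbitrary linear maps independent of $a$. Between them
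a method may apply any linear operations of small range built from the
nearby coefficients, and it may choose a bounded number of scalars with
full knowledge of the solution. On all sufficiently fine meshes, the
worst-case relative error after $m$ global solves is still at least
$\rho^m/24$. This has three consequences.
\begin{enumerate}
\item For preconditioners of the type in \cite{GW}, the worst-case GMRES
count as $h\to0$ is of exact order $\eps^{-1}\log(1/\delta)$ for small
$\delta$. Within our class, FOV bounds uniform in both $h$ and $\eps$
require order $\eps^{-1}$ global solves in each application of the
preconditioner (Corollary~\ref{cor:gmres}).
\item For the $C^0$ scheme, the best $h$-independent rate per global solve
lies between $\rho(\eps)$ and $\rho(\eps/2)$
(Proposition~\ref{prop:stat}).
\item For a conforming scheme in the plane without lower-order terms, the
best rate is exactly $(K-1)/(K+1)$. The classical fixed-point iteration is
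thus optimal, and no square-root acceleration exists in our class
(Theorem~\ref{thm:plane}).
\end{enumerate}
The mesh threshold in Theorem~\ref{thm:main} comes from a compactness
argument and is not explicit. Without adaptive scalars it is polynomial in
$\eps$ and the tolerance. For a fixed small tolerance and aligned meshes of
the square, it is of order $\eps^2$ (Theorem~\ref{thm:square}).

The proof encodes bits in the layers of a laminate. The output of a method
is then a polynomial of low degree in these bits, as in the polynomial
method of query complexity \cite{MP,NS,BBCMW}. The solution, which we
compute with a standard homogenization corrector \cite{BLP}, is a rational
function of the fraction of marked layers. Its pole lies at distance about
$K^{-2}$ from $[0,1]$, and this is why order $K$ solves are needed. As in
\cite{DEM}, we conclude with the best approximation of a simple pole. The
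scalars chosen by GMRES destroy the polynomial structure, and we handle
them by a separate result on simultaneous approximation
(Lemma~\ref{lm:span}).

Section~\ref{sec:pre} recalls the discretization, and
Section~\ref{sec:upper} gives the upper bounds. The lower bounds are stated
in Section~\ref{sec:lower} and proved in Section~\ref{sec:analysis}.
Section~\ref{sec:example} contains the explicit example.

We write $X\lesssim Y$ if $X\le CY$, and $X\simeq Y$ if also
$Y\lesssim X$. Unless stated otherwise, $C$ depends only on $\Omega$, the
shape regularity and the polynomial degree. A norm $\|\cdot\|$ without
subscript is an $L^2$ norm.

\section{Preliminaries}\label{sec:pre}
\subsection{The linearised $C^0$ scheme}
Let $\mathcal T_h$ be a conforming shape regular triangulation with maximal
diameter $h$ and interior faces $\mathcal F_h^i$. As in \cite{Wu,GW},
$V_h\subset H_0^1(\Omega)$ is the Hermite space of degree $k\ge3$ if $d=2$.
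If $d=3$, it is the Argyris space of degree $k\ge5$, whose functions are
$C^1$ on edges and $C^2$ at vertices. Derivatives are taken elementwise.
Put $L_\lambda=\Delta-\lambda$, $\eta=\sqrt{1-\eps}$, and
\begin{gather*}
\|v\|_{\lambda,h}^2=\|D^2v\|^2+2\lambda\|\nabla v\|^2+\lambda^2\|v\|^2,
\qquad
\gamma_a=\frac{\operatorname{tr}A+c/\lambda}
{|A|^2+|\bm b|^2/2\lambda+(c/\lambda)^2},\\
s_h(w,v)=\sum_{F\in\mathcal F_h^i}
\langle\llbracket\nabla w\rrbracket,\Delta_Tv-\lambda v\rangle_F .
\end{gather*}
Here $\llbracket\nabla w\rrbracket$ is the jump of the normal derivative
and $\Delta_T$ is the tangential Laplacian. The discrete solution
$u_h=u_h(a)\in V_h$ solves $B_au_h=F_a$, where
\begin{equation}\label{eq:scheme}
\begin{aligned}
\langle B_aw,v\rangle&=b_a(w,v)
:=(\gamma_aL_aw,L_\lambda v)-(2-\eta)s_h(w,v),\\
\langle F_a,v\rangle&=(\gamma_af,L_\lambda v).
\end{aligned}
\end{equation}
Let $A_{\lambda,h}:V_h\to V_h'$ be the Riesz map of
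$\|\cdot\|_{\lambda,h}$, and let $\|\cdot\|_*$ be the dual norm.

\begin{lemma}[properties of the scheme, \cite{SS,Wu}]\label{lm:basic}
For $a\in\cC$ and piecewise $H^2$ functions $w$,
\begin{equation}\label{eq:near}
|\gamma_aL_aw-L_\lambda w|\le
\eta\,(|D^2w|^2+2\lambda|\nabla w|^2+\lambda^2w^2)^{1/2}\quad\text{a.e.}
\end{equation}
There is $C_b\lesssim1$ such that, for $v,w\in V_h$,
\begin{gather}
\|L_\lambda v\|^2=\|v\|_{\lambda,h}^2+2s_h(v,v),\label{eq:MT}\\
b_a(v,v)\ge(1-\eta)\|v\|_{\lambda,h}^2\ge\tfrac\eps2\|v\|_{\lambda,h}^2,
\qquad |b_a(w,v)|\le C_b\|w\|_{\lambda,h}\|v\|_{\lambda,h}.
\label{eq:coer}
\end{gather}
\end{lemma}

These facts are collected in \cite[Lemmas 2.1, 2.3, 2.4]{GW}. Identity
\eqref{eq:MT} is the discrete Miranda--Talenti identity combined with one
integration by parts. Since $\|L_\lambda v\|\le2\|v\|_{\lambda,h}$, we also
have
\begin{equation}\label{eq:apriori}
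\|F_a\|_*\le2\|\gamma_af\|,\qquad
\|u_h\|_{\lambda,h}\le4\eps^{-1}\|\gamma_af\|.
\end{equation}

\subsection{Approximate solutions}
\begin{lemma}[consistency]\label{lm:cons}
Let $\lambda h^2\le1$, $a\in\cC$ and $w\in C_c^\infty(\Omega)$. Then
\[
\|u_h-w\|_{\lambda,h}\lesssim
\eps^{-1}\big(\|\gamma_a(L_aw-f)\|+h|w|_3\big),
\qquad |w|_3:=|w|_{W^{3,\infty}(\Omega)}.
\]
If $d=2$, this also holds for elementwise $H^3$ functions
$w\in C^1(\overline\Omega)\cap H_0^1(\Omega)$, with $|w|_3$ the broken
$H^3$ seminorm.
\end{lemma}
\begin{proof}
Let $w_h\in V_h$ be the canonical interpolant of $w$, and let $z=w-w_h$.
The standard interpolation estimates give
\[
\|z\|_{\lambda,h}^2+\sum_Fh_F^{-1}
\|\llbracket\nabla z\rrbracket\|_{L^2(F)}^2\lesssim h^2|w|_3^2 .
\]
By \eqref{eq:near} and the inverse trace inequality,
$|b_a(z,v)|\lesssim h|w|_3\|v\|_{\lambda,h}$ for $v\in V_h$. Since
$s_h(w,v)=0$, we have
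$b_a(w_h-u_h,v)=(\gamma_a(L_aw-f),L_\lambda v)-b_a(z,v)$. Take $v=w_h-u_h$
and use \eqref{eq:coer}.
\end{proof}

\section{Upper bounds for coefficient-independent preconditioners}
\label{sec:upper}
All iterations start from zero. Let $P:V_h'\to V_h$ be symmetric positive
definite (SPD), and let $(w,v)_M=\langle P^{-1}w,v\rangle$. The $t$-th
iterate $u^t$ of preconditioned GMRES (PGMRES) minimizes
$\|PB_a(u_h-u^t)\|_M$ over
\[
\mathcal K_t=\operatorname{span}\{(PB_a)^iPF_a:0\le i<t\}.
\]
We call $\gamma_0,\Gamma_0>0$ FOV constants if
\begin{equation}\label{eq:fov}
(PB_av,v)_M\ge\gamma_0\|v\|_M^2,\qquad
\|PB_av\|_M\le\Gamma_0\|v\|_M\qquad\forall v\in V_h.
\end{equation}
Up to constants, the next lemma is due to \cite{BGT}. We include a short
proof.

\begin{lemma}[FOV estimate]\label{lm:fov}
Under \eqref{eq:fov}, there is a polynomial $\pi_t$ of degree $t$ with
$\pi_t(0)=1$ and $\|\pi_t(PB_a)\|_M\le2\exp(-t\gamma_0/(8\Gamma_0))$.
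\end{lemma}
\begin{proof}
Let $T=PB_a$, so that $\|e^{-yT}\|_M\le e^{-\gamma_0y}$ for $y\ge0$. Take
$y=(t+1)/(e^2\Gamma_0)$, and let $\pi_t$ be the Taylor polynomial of
$z\mapsto e^{-yz}$. The integral form of the remainder gives
$\|e^{-yT}-\pi_t(T)\|_M\le(y\Gamma_0)^{t+1}/(t+1)!\le e^{-(t+1)}$.
Add the two bounds and use $\gamma_0\le\Gamma_0$.
\end{proof}

Suppose that
\begin{equation}\label{eq:equiv}
\alpha\|v\|_M^2\le\|v\|_{\lambda,h}^2\le\beta\|v\|_M^2
\qquad\forall v\in V_h.
\end{equation}
This is the conclusion of \cite[Theorems 4.4 and 4.8]{GW} for the additive
and multiplicative preconditioners, and we use it only as a hypothesis. By
\eqref{eq:coer}, it implies \eqref{eq:fov} with $\gamma_0=\eps\alpha/2$ and
$\Gamma_0=C_b\beta$ \cite[Lemma 3.1]{GW}. Hence PGMRES reaches the relative
residual $\delta\in(0,1)$ within
\begin{equation}\label{eq:upper}
\big\lceil16\,C_b(\beta/\alpha)\,\eps^{-1}\log(2/\delta)\big\rceil
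\end{equation}
steps. An exact coefficient-independent solve gives an explicit rate.

\begin{proposition}[a stationary iteration]\label{prop:stat}
Let $B_\circ$ be the operator \eqref{eq:scheme} for $a=(I,0,\lambda)$. Then
$\|I-B_\circ^{-1}B_a\|_{\lambda,h}\le\rho(\eps/2)$ for all $a\in\cC$.
\end{proposition}
\begin{proof}
For $w\in V_h$ and $v=(I-B_\circ^{-1}B_a)w$, \eqref{eq:MT} and
\eqref{eq:near} give
\begin{align*}
\tfrac\eta2\|L_\lambda v\|^2+(1-\tfrac\eta2)\|v\|_{\lambda,h}^2
&=\langle B_\circ v,v\rangle=(L_\lambda w-\gamma_aL_aw,L_\lambda v)\\
&\le\tfrac\eta2\|w\|_{\lambda,h}^2+\tfrac\eta2\|L_\lambda v\|^2 .
\end{align*}
Finally, $\eta\le1-\eps/2$ implies $\eta/(2-\eta)\le\rho(\eps/2)^2$.
\end{proof}

\section{Lower bounds for auxiliary space preconditioners}\label{sec:lower}
\subsection{Local operations and global solves}
We consider vectors over arbitrary finite index sets, in which each index
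$i$ has a position $x^i\in\overline\Omega$. For $V_h$ and $V_h'$ we use the
nodal basis and its dual, and we place each degree of freedom at the
barycenter of its subsimplex.

\begin{definition}[operators with $m$ global solves]\label{def:model}
A matrix function $S(a)$, $a\in\cC$, is \emph{$r$-local} if $S_{il}(a)=0$
for $|x^i-x^l|>r$, and if its $i$-th row depends only on the values of $a$
within distance $r$ of $x^i$. An operator $X(a):V_h'\to V_h$ has
\emph{$m$ global solves and range $r$} if
\[
X(a)=S_m(a)\,G_m\,S_{m-1}(a)\cdots S_1(a)\,G_1\,S_0(a),
\]
where the $S_i$ are $r$-local and the matrices $G_i$ do not depend on $a$.
\end{definition}

The intermediate index sets are independent of $a$ and may have any size.
All factors may depend on the mesh, $\lambda$ and $\eps$. We assume no
symmetry, boundedness, or continuity in $a$.

\begin{remark}[scope of the definition]
Each preconditioner of \cite{GW}, with its smoothing sweeps and both
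Poisson-like solves, counts as a single global solve. The matrix $B_a$ is
$2h$-local, and ranges add when local matrices are multiplied. Thus Jacobi
and multicolour Gauss--Seidel sweeps for $B_a$, exact solves on small
patches, and locally computed transfer operators are all local. By stacking
the intermediate vectors, a sum of operators with at most $m$ global solves
again has $m$ global solves and the same range. Global operations that
depend on $a$, such as line smoothers or a full algebraic multigrid cycle
for $B_a$, are not covered.
\end{remark}

\subsection{The main result}
The following theorem is proved in Section~\ref{sec:analysis}.

\begin{theorem}[lower bound]\label{thm:main}
Fix $\Omega$, $k$, the shape regularity constant, $\lambda>0$,
$\eps\in(0,1/2]$, and integers $m\ge0$, $D\ge1$. There are $r_0>0$, a
function $f\in C_c^\infty(\Omega)$ with $\|f\|=1$, and a finite set
$\mathcal A\subset\cC$ of smooth coefficients with $A$ diagonal, $\bm b=0$
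and $\gamma_a\le3/2$, such that the following holds. If $h\le r_0$ and
$X_1,\dots,X_D$ have $m$ global solves and range $r_0$, then
\begin{equation}\label{eq:main}
\max_{a\in\mathcal A}\ \min_{t_1,\dots,t_D\in\R}
\Big\|u_h(a)-\sum_{i=1}^Dt_iX_i(a)F_a\Big\|_{\lambda,h}
\ge\frac{\rho^m}{4\eps}.
\end{equation}
If $D=1$ and the minimum is replaced by the fixed choice $t_1=1$, one can
take $r_0=c\,(\eps\rho^m)^6$, with $c>0$ independent of $\eps$ and $m$.
\end{theorem}

By \eqref{eq:apriori}, $\|F_a\|_*\le3$ and $\|u_h\|_{\lambda,h}\le6/\eps$.
Together with \eqref{eq:coer}, this shows that for the maximizing $a$,
every $v$ in the span of the $X_i(a)F_a$ satisfies
\begin{equation}\label{eq:rel}
\frac{\|u_h-v\|_{\lambda,h}}{\|u_h\|_{\lambda,h}}\ge\frac{\rho^m}{24},
\qquad
\frac{\|F_a-B_av\|_*}{\|F_a\|_*}\ge\frac{\rho^m}{24}.
\end{equation}

The scalars in \eqref{eq:main} are chosen after $a$. The theorem therefore
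covers full, restarted and nested Krylov methods in any inner product, as
long as the number of operations is bounded independently of $h$. It also
covers Galerkin corrections with $B_a$ on a coefficient-independent coarse
space of bounded dimension. Indeed, such a correction is an $a$-dependent
linear combination of a bounded number of fixed rank-one maps.

\subsection{Consequences for PGMRES}
\begin{corollary}[iteration counts and FOV constants]\label{cor:gmres}
Fix $\lambda$ and $\eps$. On a shape regular sequence of meshes with
$h\to0$, let $P=P(a)$ be SPD preconditioners with $p\ge1$ global solves and
range $r(h)\to0$.
\begin{enumerate}
\item[\rm(i)] For each $t\ge1$ and all sufficiently small $h$, there are
smooth data for which every $v\in\mathcal K_t$ satisfies \eqref{eq:rel}
with $m=pt$.
\item[\rm(ii)] Suppose that \eqref{eq:equiv} holds for all $a$ and $h$.
For $\delta\in(0,1)$ and all sufficiently small $h$, the worst-case number
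of PGMRES steps needed for the relative residual $\delta$ is at most
\eqref{eq:upper} and at least
\[
\frac{0.9}{p\,\eps}\,\log\frac{\sqrt{\alpha/\beta}}{24\,\delta}.
\]
\item[\rm(iii)] If \eqref{eq:fov} holds for all $a$ and $h$, then
$\Gamma_0/\gamma_0\ge1/(9p\,\eps)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $i<t$, the operator $(PB_a)^iP$ has at most $pt$ global solves and
range $2r(h)+2h$. Theorem~\ref{thm:main} with $D=t$ gives (i).

Condition \eqref{eq:equiv} means
$\alpha A_{\lambda,h}^{-1}\le P\le\beta A_{\lambda,h}^{-1}$. By (i), the
relative residual minimized by PGMRES is therefore at least
$\sqrt{\alpha/\beta}\,\rho^{pt}/24$. Since $\log(1/\rho)\le1.1\eps$, (ii)
follows.

For (iii), note that \eqref{eq:fov} gives
$\gamma_0\|v\|_M^2\le b_a(v,v)\le\Gamma_0\|v\|_M^2$. By \eqref{eq:coer},
the norms $\|\cdot\|_M$ and $\|\cdot\|_{\lambda,h}$ are then equivalent
uniformly in $a$ and $h$. Apply (i) and Lemma~\ref{lm:fov} (FOV estimate)
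to $v=u_h-\pi_t(PB_a)u_h\in\mathcal K_t$. We obtain
$\rho^{pt}\le C\exp(-t\gamma_0/(8\Gamma_0))$ for all $t$, with $C$
independent of $t$. Hence
$\gamma_0/\Gamma_0\le8p\log(1/\rho)\le9p\,\eps$.
\end{proof}

\subsection{The exact rate in the plane}
Let $d=2$, $\bm b=0$, $c=0$ and $\lambda=0$. The Cordes condition now reads
$|A|^2/(\operatorname{tr}A)^2\le1/(1+\eps)$, which says that the ratio of
the eigenvalues of $A$ is at most $K$. Let
$V_h\subset H^2(\Omega)\cap H_0^1(\Omega)$ be the $C^1$ Argyris space, let
$\gamma_a=2/\operatorname{tr}A$, and consider the conforming scheme
\begin{equation}\label{eq:conf}
\langle B_aw,v\rangle=(\gamma_aA:D^2w,\Delta v),\qquad
\langle F_a,v\rangle=(\gamma_af,\Delta v).
\end{equation}

\begin{theorem}[optimality of the fixed-point iteration]\label{thm:plane}
For the scheme \eqref{eq:conf}, let $B_\circ$ correspond to $A=I$. The
iteration $u^{m+1}=u^m+B_\circ^{-1}(F_a-B_au^m)$ satisfies
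\[
\|\Delta(u_h-u^m)\|\le2\eps^{-1}\rho^m\|\gamma_af\|
\]
for all data. Conversely, Theorem~\ref{thm:main} holds for this scheme with
the norm $\|\Delta\cdot\|$ and with $\gamma_a\le2$. In particular, the
worst-case error of every method covered by that theorem is at least
$\frac18\eps^{-1}\rho^m\|\gamma_af\|$.
\end{theorem}

The upper bound is the classical contraction argument of Cordes theory
\cite{MPS}. The lower bound is the new assertion.

\section{Analysis of the lower bound}\label{sec:analysis}
\subsection{Laminated coefficients}
For $q\in[K^{-1},K]$ let $\mu=\mu(q)=(1+q^2)/(1+q)$. Define $a[q]$ by
\begin{equation}\label{eq:aq}
A=\operatorname{diag}(q,1)\ \ (d=2),\qquad
A=\operatorname{diag}(q,1,\mu)\ \ (d=3),\qquad \bm b=0,\quad c=\lambda\mu.
\end{equation}
Then $|A|^2+(c/\lambda)^2=\mu(\operatorname{tr}A+c/\lambda)$, so
$\gamma_a=1/\mu$. The reciprocal of the quotient in \eqref{eq:cordes} is
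\[
\frac{1+q}{\mu}+d-1=d+\frac{2q}{1+q^2}\ge d+\eps .
\]
Thus $a[q]\in\cC$ for every measurable $q:\Omega\to[K^{-1},K]$. Moreover
$\gamma_a\le3/2$, $\gamma_aq\le3/2$, and
\begin{equation}\label{eq:gL}
\gamma_aL_a=\gamma_a(q\,\partial_{11}+\partial_{22})+\partial_{33}-\lambda,
\end{equation}
where $\partial_{33}$ is absent if $d=2$.

Let $N,J\ge1$ be integers, $\tau\in(0,1/4]$, and
$\omega\ge\max\{K,\lambda\}$. Choose a smooth $\psi:\R\to[0,1]$ supported
in $[\tau/4,1-\tau/4]$, with $\int\psi=1-\tau$ and
$|\psi'|\lesssim1/\tau$. For $\xi\in\Sigma:=\{0,1\}^N$, let $Q_\xi$ be the
$1$-periodic function with
\[
Q_\xi(y)=K^{-1}+(K-K^{-1})\sum_{i=1}^N\xi_i\,\psi(Ny-i+1),
\qquad0\le y\le1.
\]
Its mean value is $1/\varphi(\xi)$, where
\begin{equation}\label{eq:phi}
\varphi(\xi)=\frac1{\ell_\tau(N^{-1}\sum_i\xi_i)},\qquad
\ell_\tau(t)=K^{-1}+(K-K^{-1})(1-\tau)t .
\end{equation}
Note that $0<\varphi\le K$.

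Fix $J$ disjoint closed balls in $\Omega$. Choose smooth functions
$\chi_j\not\equiv0$ and $0\le\tilde\chi_j\le1$ supported in the $j$-th
ball, with $\tilde\chi_j=1$ on the support of $\chi_j$. For
$\sigma=(\sigma^1,\dots,\sigma^J)\in\Sigma^J$, set
\begin{gather*}
q_\sigma(x)=K^{-1}+\sum_{j=1}^J\tilde\chi_j(x)
\big(Q_{\sigma^j}(\omega^2x_2)-K^{-1}\big),\qquad a_\sigma=a[q_\sigma],\\
f_j=\frac{\chi_j\sin(\omega x_1)}{\|\chi_j\sin(\omega x_1)\|},\qquad
f=J^{-1/2}\sum_{j=1}^Jf_j .
\end{gather*}
The $f_j$ are orthonormal. Their denominators are bounded below uniformly
in $\omega\ge1$, since they are positive, continuous in $\omega$, and have
a positive limit. Define vectors in $\R^J$ by
\[
\Phi(\sigma)=\big(\varphi(\sigma^j)\big)_{j=1}^J,\qquad
\Lambda(v)=\big((\partial_{11}v,f_j)\big)_{j=1}^J .
\]
Bessel's inequality gives $|\Lambda(v)|\le\|v\|_{\lambda,h}$.

\begin{lemma}[response of the laminate]\label{lm:response}
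If $\lambda h^2\le1$, then for all $\sigma\in\Sigma^J$,
\begin{equation}\label{eq:response}
\big|\Lambda(u_h(a_\sigma))-J^{-1/2}\Phi(\sigma)\big|
\le C_JK\Big(\frac K\omega+\frac{hK^2N\omega^2}{\tau}\Big).
\end{equation}
Here $C_J$ depends only on the cutoff functions, $\Omega$, $k$ and the
shape regularity.
\end{lemma}
\begin{proof}
Let $Z_j$ be the $1$-periodic function of mean zero with
$Z_j''=Q_{\sigma^j}-1/\varphi(\sigma^j)$. Then $|Z_j|,|Z_j'|,|Z_j''|\le K$
and $|Z_j'''|\lesssim KN/\tau$. Put
\[
g_j(x_2)=\omega^{-2}+\omega^{-4}Z_j(\omega^2x_2),\qquad W_j=-g_jf_j,\qquad
w=J^{-1/2}\sum_j\varphi(\sigma^j)W_j .
\]
Since $\omega\ge K$, we have $|g_j-\omega^{-2}|\le\omega^{-3}$ and
$|g_j'|\le\omega^{-1}$. On the support of $f_j$ we have
$g_j''=q_\sigma-1/\varphi(\sigma^j)$. Only derivatives of $f_j$ in $x_1$
produce a factor $\omega$, and
$\partial_{11}f_j=-\omega^2f_j+\mathcal O(\omega)$. Hence, uniformly on
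$\Omega$,
\[
\partial_{11}W_j=f_j+\mathcal O(\omega^{-1}),\qquad
\partial_{22}W_j=\big(1/\varphi(\sigma^j)-q_\sigma\big)f_j
+\mathcal O(\omega^{-1}).
\]
Also $(\partial_{33}-\lambda)W_j=\mathcal O(\omega^{-1})$, because
$\omega\ge\lambda$. With $a=a_\sigma$, \eqref{eq:gL} gives
$\gamma_aL_aW_j=\gamma_af_j/\varphi(\sigma^j)+\mathcal O(\omega^{-1})$.
Since $\varphi\le K$, it follows that
\[
\|\gamma_a(L_aw-f)\|+|\Lambda(w)-J^{-1/2}\Phi(\sigma)|\le C_JK/\omega .
\]
In the third derivatives of $W_j$, the term $g_j'''f_j$ is
$\mathcal O(\omega^2KN/\tau)$ and all other terms are
$\mathcal O(K\omega)$. Thus
$|w|_{W^{3,\infty}}\le C_JK^2N\omega^2/\tau$. Lemma~\ref{lm:cons}
(consistency) and $\eps^{-1}\le K$ complete the proof.
\end{proof}

Let $d_0$ be the minimum of $\tau/(2N\omega^2)$ and the distances between
the $J$ balls.

\begin{lemma}[degree of a method]\label{lm:degree}
Let $X$ have $m$ global solves and range $r$, with $2(r+h)<d_0$. Then each
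component of $\Lambda(X(a_\sigma)F_{a_\sigma})$ is a polynomial of degree
at most $m+1$ in the $NJ$ bits of $\sigma$.
\end{lemma}
\begin{proof}
The sets on which two different bits affect $a_\sigma$ are at distance at
least $d_0$. So in any ball of radius $r+h$, the coefficient depends on at
most one bit. The $l$-th entry of $F_a$ depends only on $a$ within distance
$h$ of $x^l$. Therefore each entry of the vector
$S_0(a_\sigma)F_{a_\sigma}$ and of the matrices
$S_1(a_\sigma),\dots,S_m(a_\sigma)$ depends on at most one bit. Every
function of one bit is affine. Finally, $\Lambda$ and the $G_i$ do not
depend on $\sigma$.
\end{proof}

\subsection{Polynomial approximation}
We use the symmetrization of Minsky and Papert \cite{MP}. If $p$ has degree
at most $n$ on $\{0,1\}^N$, its average over the points with $i$ ones
equals $\bar p(i/N)$, for a univariate polynomial $\bar p$ of degree at
most $n$. As in \cite{NS}, we combine this with Markov's inequality
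$\max|\bar p'|\le2n^2\max|\bar p|$ on $[0,1]$. Every point of $[0,1]$ is
within $1/(2N)$ of some $i/N$. Hence
\begin{equation}\label{eq:markov}
N\ge2n^2\quad\Longrightarrow\quad
\max_{[0,1]}|\bar p|\le2\max_\Sigma|p|,\qquad
\max_{[0,1]}|\bar p'|\le4n^2\max_\Sigma|p| .
\end{equation}

\begin{lemma}[approximation of one block]\label{lm:block}
Let $n=m+1$ and
\[
E_*=\frac{1-\eps}{\eps}\rho^m,\qquad \tau=\frac{E_*}{16K},\qquad
N=\Big\lceil\frac{8K(8n^2+K^2)}{E_*}\Big\rceil .
\]
Then the uniform distance $E$ on $\Sigma$ from $\varphi$ to the polynomials
of degree at most $n$ is at least $\frac78E_*$.
\end{lemma}
\begin{proof}
We have $E_*\le K$, so $\tau\le1/16$ and $N\ge2n^2$. Let $p$ be a best
approximation. Then $E\le K$ and $|p|\le2K$, so $|\bar p'|\le8Kn^2$ by
\eqref{eq:markov}. On $[0,1]$ we also have $|(1/\ell_\tau)'|\le K^3$ and
$0\le1/\ell_\tau-1/\ell_0\le\tau/\ell_\tau\le\tau K$. Since
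$|1/\ell_\tau-\bar p|\le E$ at the points $i/N$,
\begin{equation}\label{eq:cont}
\max_{[0,1]}|1/\ell_0-\bar p|\le E+\frac{K(8n^2+K^2)}{2N}+\tau K
\le E+\frac{E_*}8 .
\end{equation}
With $y=1-2t$ and $y_0=(\rho+\rho^{-1})/2$, \eqref{eq:rho} gives
\[
\frac1{\ell_0(t)}=\frac{1-\rho^2}{1-2\rho y+\rho^2}
=\frac{1-\rho^2}{2\rho}\cdot\frac1{y_0-y}.
\]
By Chebyshev's classical formula (see \cite{Meinardus}), the best uniform
approximation of degree $n$ to $1/(y_0-y)$ on $[-1,1]$ has error
$(y_0-\sqrt{y_0^2-1})^n/(y_0^2-1)$. This equals
$4\rho^{n+2}/(1-\rho^2)^2$. So the left side of \eqref{eq:cont} is at least
$2\rho^{n+1}/(1-\rho^2)=E_*$.
\end{proof}

\subsection{Adaptively chosen scalars}
For $J=1$, a single scalar chosen after $\sigma$ can reproduce
$\varphi(\sigma)$. The next lemma shows that a bounded number of scalars
gives almost no help when $J$ is large. Its last step is a dimension count
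in the spirit of Smolensky \cite{Smolensky}.

\begin{lemma}[simultaneous approximation]\label{lm:span}
Let $\varphi:\Sigma\to\R$ have uniform distance $E$ from the polynomials of
degree at most $n$. Let $0<E'<E$ and $D\ge1$. There is $J$ such that, for
all maps $Y_1,\dots,Y_D:\Sigma^J\to\R^J$ whose components have degree at
most $n$, some $\sigma\in\Sigma^J$ satisfies
\[
\operatorname{dist}\big(\Phi(\sigma),
\operatorname{span}\{Y_1(\sigma),\dots,Y_D(\sigma)\}\big)>E'\sqrt J .
\]
\end{lemma}
\begin{proof}
Fix $E''\in(E',E)$. By duality, there is a signed measure $\nu_0$ on
$\Sigma$ of total variation one that annihilates the polynomials of degree
at most $n$ and has $\int\varphi\,d\nu_0=E$. Thus
$\|\varphi-p\|_{L^2(|\nu_0|)}\ge E$ for all such $p$. Mixing $|\nu_0|$ with
a small multiple of the uniform measure, we obtain a probability measure
$\nu$ of full support with
\begin{equation}\label{eq:nu}
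\|\varphi-p\|_{L^2(\nu)}\ge E''\qquad\text{whenever }\deg p\le n.
\end{equation}
In this proof, $L^2$ norms refer to products of $\nu$. We write
$\partial_lg$ for $g$ minus its average over the $l$-th block. If
$\deg g\le\ell$, then $g$ is a sum of functions of at most $\ell$ blocks
each. Expanding $g$ in a tensor product of orthonormal bases that contain
the constant function gives
\begin{equation}\label{eq:infl}
\sum_l\|\partial_lg\|^2\le\ell\|g\|^2 .
\end{equation}
Suppose that the conclusion fails for every $J$. Fix an integer $s\ge2$,
which will be taken large in Step (iv).

\emph{Step (i): clearing denominators.} Given $J>s$, take maps $Y_i$ for
which the distance is at most $E'\sqrt J$ at every $\sigma$. They do not
all vanish identically, because $\max|\varphi|\ge E$. At a point where
their rank is maximal, select a basis among them, and let $Y(\sigma)$ be
the matrix formed by the selected maps. Define
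\[
H=\det(Y^TY)\ge0,\qquad v=Y\operatorname{adj}(Y^TY)\,Y^T\Phi .
\]
Then $H\not\equiv0$. Where $H\neq0$, the columns of $Y$ span all the $Y_i$,
and $v/H$ is the orthogonal projection of $\Phi$ onto this span. Where
$H=0$ we have $v=0$, because
$|v|^2=H\,\Phi^TY\operatorname{adj}(Y^TY)Y^T\Phi$. So, at every $\sigma$,
\begin{equation}\label{eq:v}
|v-H\Phi|^2\le E'^2JH^2,\qquad |v|^2\le JH^2\max|\varphi|^2 .
\end{equation}
The functions $H$ and $v_j$ have degree at most $\ell=2nD+N$, which is
independent of $J$.

\emph{Step (ii): decoupling $s$ blocks.} Choose distinct blocks
$j_1,\dots,j_s$ uniformly at random, and fix all other blocks independently
according to $\nu$. Let $\hat H$ and $\hat v_i$ be the resulting
restrictions of $H$ and $v_{j_i}$ to $\Sigma^s$. Let $\varphi_i$ denote
$\varphi$ evaluated at the $i$-th remaining block, and put
\[
\mathcal E=\frac1s\sum_{i=1}^s\|\hat v_i-\hat H\varphi_i\|^2,\qquad
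\mathcal R=\sum_{l=1}^s\|\partial_l\hat H\|^2
+\sum_{i\ne l}\|\partial_l\hat v_i\|^2 .
\]
We have $\mathbb E\|\hat H\|^2=\|H\|^2>0$. By \eqref{eq:v} and
\eqref{eq:infl},
\[
\mathbb E\,\mathcal E\le E'^2\|H\|^2,\qquad
\mathbb E\,\mathcal R\le
\Big(\frac{s\ell}J+\frac{s^2\ell\max|\varphi|^2}{J-1}\Big)\|H\|^2
\le\frac CJ\|H\|^2,
\]
with $C$ independent of $J$. Hence some outcome has $\hat H\not\equiv0$ and
\[
\mathcal E+\sqrt J\,\mathcal R\le(E'^2+C/\sqrt J)\,\|\hat H\|^2 .
\]
Fix this outcome, and divide $\hat H$ and the $\hat v_i$ by $\|\hat H\|$.
These functions are now bounded, uniformly in $J$, in the
finite-dimensional space $L^2(\Sigma^s)$. Pass to a convergent subsequence
as $J\to\infty$. Since $\mathcal R\to0$, we get $\hat H\to1$ and
$\hat v_i\to z_i$, where $z_i$ depends only on the $i$-th block. Moreover
$s^{-1}\sum_i\|z_i-\varphi_i\|^2\le E'^2$. By \eqref{eq:nu}, the set
$I=\{i:\deg z_i>n\}$ satisfies
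\begin{equation}\label{eq:many}
|I|\ge\theta s,\qquad\theta:=1-(E'/E'')^2>0 .
\end{equation}

\emph{Step (iii): an upper bound for a rank.} Let $\cP_r$ be the space of
functions of degree at most $r$ on $\Sigma^s$. By construction,
$\hat v_i=\sum_{l\le D}t_l\,\hat Y_{il}$ with $\hat Y_{il}\in\cP_n$, where
the functions $t_l$ do not depend on $i$. So the linear map
$(y_i)\mapsto\sum_iy_i\hat v_i$ on $(\cP_r)^s$ takes its values in
$\sum_lt_l\cP_{r+n}$. An upper bound on the rank is preserved in the limit.
Therefore
\begin{equation}\label{eq:rank}
\dim\sum_{i=1}^sz_i\cP_r\le D\dim\cP_{r+n}\qquad\forall r\ge0 .
\end{equation}

\emph{Step (iv): a lower bound for the same rank.} Let $\zeta=1/(2D+2)$,
$R=\lfloor\zeta sN\rfloor$ and $r=R-n-1$, which is nonnegative for large
$s$. For $1\le l\le R$, the quotient $\binom{sN}{l-1}/\binom{sN}l$ is at
most $\zeta/(1-\zeta)$. Summing a geometric series gives
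\begin{equation}\label{eq:half}
D\dim\cP_{R-1}\le\frac{D\zeta}{1-2\zeta}\binom{sN}R=\frac12\binom{sN}R .
\end{equation}
Expand functions on $\Sigma^s$ in the multilinear monomials $\sigma^S$,
$S\subset\{1,\dots,sN\}$, ordered first by degree and then
lexicographically. For $i\in I$, let $\sigma^{M_i}$ be the leading monomial
of $z_i$. The sets $M_i$ are disjoint, and $n+1\le|M_i|\le N$.

Call a set $S$ of size $R$ \emph{good} if it contains some $M_i$. In this
case $\sigma^{S\setminus M_i}\in\cP_r$, and the product
$\sigma^{S\setminus M_i}z_i$ has leading monomial $\sigma^S$. Indeed,
multiplication preserves the order of ordinary monomials, and replacing the
square of a bit by the bit lowers the degree. Functions with distinct
leading monomials are linearly independent. So the left side of
\eqref{eq:rank} is at least the number of good sets.

Form a random set by including each of the $sN$ indices independently with
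probability $\zeta/2$. By \eqref{eq:many}, it contains some $M_i$ with
probability at least $1-(1-(\zeta/2)^N)^{\theta s}$. Its size is at most
$R$ with probability tending to one as $s\to\infty$. On that event, adding
random indices until the size is $R$ produces a uniformly distributed set
of size $R$. Thus, once $s$ is large in terms of $N,n,D,\theta$, more than
half of the sets of size $R$ are good. This contradicts \eqref{eq:rank} and
\eqref{eq:half}.
\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem~\ref{thm:main} (lower bound)]
Take $n,E_*,\tau,N$ from Lemma~\ref{lm:block}. They determine $\varphi$.
Take $J$ from Lemma~\ref{lm:span} with $E'=\frac34E_*$, and fix the cutoff
functions. Choose $\omega\ge\max\{K,\lambda\}$ so that the first term on
the right of \eqref{eq:response} is at most $E_*/8$. Then choose $r_0$ so
that $4r_0<d_0$, $\lambda r_0^2\le1$, and the second term is at most
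$E_*/8$ for $h\le r_0$. Let $\mathcal A=\{a_\sigma:\sigma\in\Sigma^J\}$.

By Lemma~\ref{lm:degree} (degree of a method), the maps
$Y_i(\sigma)=\Lambda(X_i(a_\sigma)F_{a_\sigma})$ have degree at most $n$.
Let $\sigma$ be given by Lemma~\ref{lm:span}. For every $v$ in the span of
the $X_i(a_\sigma)F_{a_\sigma}$,
\[
\|u_h-v\|_{\lambda,h}\ge|\Lambda(u_h)-\Lambda(v)|
\ge|J^{-1/2}\Phi(\sigma)-\Lambda(v)|-\frac{E_*}4
\ge\frac{E_*}2\ge\frac{\rho^m}{4\eps}.
\]

If $D=1$ and $t_1=1$, take $J=1$ and use Lemma~\ref{lm:block} directly in
place of Lemma~\ref{lm:span}. Put $\delta=\rho^m$, and let constants depend
on $\lambda$. Then $E_*/K\simeq\tau\simeq\delta$. From
$m\le K\log(1/\delta)$ we get $n^2\lesssim K^2/\delta$, and hence
$N\lesssim K^2/\delta^2$. We can take $\omega\simeq K/\delta$, which gives
$d_0\gtrsim\delta^5K^{-4}$ and
$K^2N\omega^2/\tau\lesssim K^6\delta^{-5}$. All conditions on $r_0$ then
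hold for $r_0=c(\eps\delta)^6$ with $c$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane} (optimality of the
fixed-point iteration)]
The matrix $\gamma_aA-I$ has trace zero and eigenvalues of modulus at most
$\rho$. Hence
\[
|\gamma_aA:D^2w-\Delta w|^2\le\rho^2\big(2|D^2w|^2-(\Delta w)^2\big).
\]
On a convex domain, the Miranda--Talenti inequality
$\|D^2w\|\le\|\Delta w\|$ holds for $w\in H^2\cap H_0^1$ \cite{MPS}. It
gives $\|\gamma_aA:D^2w-\Delta w\|\le\rho\|\Delta w\|$. So each step
contracts the error by $\rho$ in the norm $\|\Delta\cdot\|$, and the form
is coercive with constant $1-\rho\ge\eps/2$. In particular
$\|\Delta u_h\|\le2\eps^{-1}\|\gamma_af\|$, which proves the upper bound.

For the lower bound, use $A=\operatorname{diag}(q_\sigma,1)$. Now
$\gamma_a=2/(1+q_\sigma)$, so $\gamma_a\le2$ and $\gamma_aq_\sigma\le2$,
and \eqref{eq:gL} holds with $\lambda=0$. Lemma~\ref{lm:cons} holds in the
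norm $\|\Delta\cdot\|$ by the same proof, without face terms. The
Miranda--Talenti inequality gives $|\Lambda(v)|\le\|\Delta v\|$, and the
entries of $F_a$ are local as before. These are the only properties of the
scheme used in Lemmas~\ref{lm:response} and \ref{lm:degree}, so the
preceding proof applies. Finally, $\|\gamma_af\|\le2$.
\end{proof}

\section{An explicit example on meshes of size $\eps^2$}\label{sec:example}
For a fixed tolerance and a method without adaptive scalars, the
obstruction appears on much coarser meshes. It also needs only two values
of the coefficients, as in an HJB equation with two controls. In this
section constants may depend on $\lambda$.

Let $\Omega=(0,1)^2$, $N=3\lceil K^2\rceil$,
$\omega=\pi\lceil\sqrt K\rceil$ and $f=\sqrt2\sin(\omega x_1)$. The lines
$x_2=i/N$ cut $\Omega$ into $N$ layers. Label the layers of the middle
third by the bits of $\xi\in\{0,1\}^{N/3}$. Let $q_\xi=K$ on the layers
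with bit $1$ and $q_\xi=K^{-1}$ elsewhere, and set $a_\xi=a[q_\xi]$.

\begin{theorem}[lower bound on aligned meshes]\label{thm:square}
There is $c>0$, independent of $\eps$, with the following property. Let
$h\le c\eps^2$, and let every element lie in a single layer. If $X$ has $m$
global solves and range $\eps^2$, and
\[
\|u_h(a_\xi)-X(a_\xi)F_{a_\xi}\|_{\lambda,h}
\le c\,\|u_h(a_\xi)\|_{\lambda,h}\qquad\forall\xi,
\]
then $m+1\gtrsim\eps^{-1}$.
\end{theorem}
\begin{proof}
The solution of \eqref{eq:pde} is $u=-f(x_1)v_\xi(x_2)$, where
\[
-v_\xi''+U_\xi v_\xi=1,\qquad v_\xi(0)=v_\xi(1)=0,\qquad
U_\xi=\omega^2q_\xi+\lambda\mu(q_\xi).
\]
The potential $U_0$ is a constant of order one, and marking a layer raises
it there by an amount of order $K^2$. The maximum principle gives
$0\le v_\xi\le1/8$. Integrating the equation gives $\int U_\xi v_\xi\le1$.
Hence $\|v_\xi''\|_{L^1}\le2$ and $|v_\xi'|\le2$. Since
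$|v_\xi''|\lesssim K^2$, we get $\|v_\xi''\|\lesssim K$. Within each layer,
$|v_\xi'''|=U_\xi|v_\xi'|\lesssim K^2$. The broken $H^3$ seminorm of $u$ is
therefore $\lesssim K^2$, and Lemma~\ref{lm:cons} (consistency) gives
$\|u-u_h\|_{\lambda,h}\lesssim hK^3\lesssim cK$.

Put $p(\xi)=\omega^{-2}(\partial_{11}X(a_\xi)F_{a_\xi},f)$. We have
$\omega^{-2}(\partial_{11}u,f)=\int v_\xi$ and $\omega^2\simeq K$, and
$\|u_h\|_{\lambda,h}\le6K$ by \eqref{eq:apriori}. It follows that
\begin{equation}\label{eq:close}
\Big|p(\xi)-\int_0^1v_\xi\Big|\lesssim c\qquad\forall\xi .
\end{equation}
A ball of radius $\eps^2+h$ meets a bounded number of layers. As in
Lemma~\ref{lm:degree}, $p$ therefore has degree $n\lesssim m+1$.

Now let $\xi$ mark exactly one layer, and put
$\vartheta=\int(U_\xi-U_0)v_\xi$. The Green function $G$ of
$-d^2/dx^2+U_0$ satisfies $0\le G\le1/4$ and $\int G(x,y)\,dx=v_0(y)$.
Moreover
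\[
v_0(x)-v_\xi(x)=\int_0^1G(x,y)(U_\xi-U_0)(y)\,v_\xi(y)\,dy .
\]
On the middle third, $v_0\ge c_0$ with $c_0\simeq1$. Thus
$v_\xi\ge c_0-\vartheta/4$ on the marked layer, and
$\vartheta\ge(c_0-\vartheta/4)\int(U_\xi-U_0)$. Since
$\int(U_\xi-U_0)\simeq K^2/N\simeq1$, we obtain $\vartheta\gtrsim1$.
Therefore $\int(v_0-v_\xi)\ge c_0\vartheta\gtrsim1$.

For $c$ small, \eqref{eq:close} now shows that $|p|\le1$ and that the
symmetrization of $p$ satisfies $\bar p(0)-\bar p(3/N)\gtrsim1$. Apply
\eqref{eq:markov} with $N/3$ bits. Either $2n^2>N/3$, or
$N\lesssim\max|\bar p'|\le4n^2$. In both cases
$m+1\gtrsim\sqrt N\ge\eps^{-1}$.
\end{proof}

\end{document}
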